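\documentclass{article}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\tO}{\tilde O}

\title{On the Cost of Sparsity and Precision\\ for Neural Computation in Superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network computes in superposition when it processes more features than it has neurons. Adler and Shavit showed that $m'$ pairwise ANDs, or a permutation of $m'$ features, need $\Omega(\sqrt{m'\log m'})$ neurons with constant-bit weights, and that $O(\sqrt{m'}\log m')$ neurons suffice when at most two inputs are active. With $v$ active inputs their construction grows exponentially in $v$. We determine the total number of ReLU neurons these problems require, up to polylogarithmic factors, for every sparsity and every weight precision. If up to $s$ outputs can be active and weights have $b$ bits, it is
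\[
\tilde\Theta\bigl(\sqrt{m'/b}+m'^{\,1/3}+s\bigr).
\]
The cost of active features is therefore additive. For constant-bit weights we obtain $O(\sqrt{m'\log m'})+\tO(s)$ neurons, which meets the Adler--Shavit lower bounds within a constant factor until $s$ is nearly $\sqrt{m'}$. These networks make no errors. For pairwise ANDs, $s$ can be quadratic in $v$. When inputs and outputs are both $k$-sparse, a randomized construction with high-precision weights uses only $\tO(\sqrt{m'}+k)$ neurons. All our networks are deep and use high-precision activations.
\end{abstract}

\section{Introduction}

Trained neural networks appear to use many more \emph{features} than they have neurons. The superposition hypothesis \cite{toy} explains this by assigning a vector to each feature and letting a layer hold the sum of the vectors of the active features. Such a sum is informative only if few features are active at once. For \emph{representing} features, the price of activity is well understood: $s$ active features out of $m$ fit into about $s\log(m/s)$ dimensions (see \cite{gkp}).

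The price is much less clear for \emph{computing} new features from superposed ones. Adler and Shavit \cite{as} proved that about $\sqrt{m'}$ neurons are necessary and sufficient to compute $m'$ features, provided that weights have constantly many bits and constantly many inputs are active. For $v$ active inputs their upper bound is multiplied by $O(v2^v\log m)$, so it stops saving neurons once $v$ is logarithmic. Their lower bound on neurons weakens as weights get longer, and says nothing about real weights. This paper removes both restrictions.

\medskip\noindent{\bf Problem Formulation:}
We study the two problem classes of \cite{as}. An instance is a map $F:\{0,1\}^m\to\{0,1\}^{m'}$. In \emph{Neural Permutation}, $m'=m$ and $F$ permutes the coordinates. In \emph{2-AND}$_{m,m'}$, the outputs are the ANDs of an ordered list of $m'$ distinct pairs of inputs. The network receives a superposition of at most $v$ active inputs and must return the superposition of the active outputs. We assume $2\le v\le m\le 2m'$, since unused inputs can be dropped. The largest possible number of active outputs is
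\[
s=v\quad\text{for Neural Permutation},\qquad s=\min\Bigl\{\tbinom v2,\,m'\Bigr\}\quad\text{for 2-AND}.
\]
We count the neurons in \emph{all} layers together. For the constant-depth networks of \cite{as}, this agrees with width up to a constant factor. Under this measure, handling the active features one after another with a fresh copy of the network for each is charged in full.

\paragraph{Our Results}
Let $N_b$ be the number of neurons needed for the hardest instance when weights have precision $b$. Section~\ref{sec:model} gives the formal definition, and $b=\infty$ stands for real weights.

\begin{theorem}\label{thm:main}
For both problem classes, every sparsity $v$, and every precision $1\le b\le\infty$,
\[
N_b=\tilde\Theta\bigl(\sqrt{m'/b}+m'^{\,1/3}+s\bigr).
\]
Moreover, there is a constant $c$ such that $N_b=\Theta(\sqrt{m'\log m'})$ whenever $b=O(1)$ and $s\le\sqrt{m'}/\log^c m'$.
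\end{theorem}

Throughout, a tilde hides factors $\log^{O(1)}m'$ that do not depend on $v$ or $b$.

\medskip\noindent{\bf Lower Bounds:}
Each of the three terms comes from a counting argument. The first is the argument of \cite{as}, the second counts sign patterns of polynomials, and the third is the cost of writing down the output. These arguments are standard. Our contribution is to show that together they are tight.

\medskip\noindent{\bf Upper Bounds:}
With constant-bit weights we use $O(\sqrt{m'\log m'})+\tO(s)$ neurons. In the range given by the second part of Theorem~\ref{thm:main}, the network has $O(m'\log m')$ parameters, zeros included. It then meets both the neuron bound and the parameter bound of \cite{as} within constant factors. In terms of capacity, $N$ neurons can permute $\Omega(N^2/\log N)$ features of which $N/\log^{O(1)}N$ are active. Thus the number of features and the number of active features can be near their separate limits at the same time. With real weights, the number of features rises to $N^3/\log^{O(1)}N$ at the same level of activity, up to logarithmic factors.

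The construction stores the instance in a weight matrix and sends all active features through that matrix together. Each is scaled by its own large integer. The interference between $s$ features has $s^2$ terms, which is too many to examine. We add everything into a single number of $\tO(s)$ bits, in such a way that reducing it modulo a suitable prime removes all terms but the one we want.

For 2-AND this method tests all $\binom v2$ pairs of active inputs, which is wasteful if few of them are outputs. We therefore give a second algorithm for the case where inputs and outputs are both $k$-sparse, as in a chain of sparse layers. It finds the active outputs without enumerating pairs and uses $\tO(\sqrt{m'}+k)$ neurons on every instance (Theorem~\ref{thm:sparse}). It needs high-precision weights and has a polynomially small failure probability. For $k\ge\sqrt{m'}$, it shows that computing takes no more neurons than representing, up to logarithmic factors.

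\subsection{Related Work}

Computation in superposition was formulated by Vaintrob, Mendel and H\"anni \cite{vmh}. H\"anni et al.\ \cite{hanni} emulate $k$-sparse Boolean circuits of width $m$ in width $\tO(m^{2/3}k^2)$, on all but a negligible fraction of inputs. The closest work is that of Adler and Shavit \cite{as}, whose problems and description-length argument we adopt. A recent survey \cite{survey} reports their exponential factor for general sparsity, and Borobia et al.\ \cite{borobia} list the logarithmic gap between their bounds as open. In both \cite{as} and \cite{hanni}, sparsity multiplies the cost. On the other hand, both use constantly many layers per logical layer, which we do not. Garg, Kleinberg and Peng \cite{gkp} show that reading $k$ active features with linear probes takes nearly $k^2$ dimensions. Networks as small as ours must therefore decode nonlinearly when $k$ is large.

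Our bounds are a form of \emph{mass production}, discovered for Boolean circuits by Uhlig \cite{uhlig}. Holmgren and Rothblum \cite{hr} select $k$ bits from an $m$-bit input with $O(m+k\log^3m)$ Boolean gates. Here the bits are stored in weights, and the leading term is a root of $m$. For a single query, square-root bounds are classical for threshold circuits \cite{lupanov} and also arise in memorization \cite{vardi}.

Most of our tools are borrowed. Bit extraction by deep networks comes from \cite{bmm}, and we use it with the folding map of \cite{telgarsky}. Packing values by the Chinese remainder theorem is standard, for example in homomorphic encryption \cite{sv}; Fan et al.\ \cite{fan} use that theorem for approximation with nonstandard activations. Our feature code is an invertible Bloom lookup table \cite{iblt} built on an expander \cite{ss}. The assignment of queries to distinct buckets in Appendix~\ref{app:precision} follows batch codes \cite{ikos}. Hashing the two sides of a sparse product separately, as in Appendix~\ref{app:sparse}, is in the spirit of compressed matrix multiplication \cite{pagh}. The lower bound for real weights follows the method of \cite{gj,bhlm}.

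\section{Modeling Neural Computation}\label{sec:model}

\subsection{Multi-layer perceptrons}

A network has layers of widths $n_0,\dots,n_d$, and layer $i\ge1$ applies $z\mapsto\relu(A_iz+\beta_i)$ to the previous layer. There are no skip connections and no shared weights. The \emph{size} of the network is $N=n_0+\dots+n_d$. It has at most $N^2$ parameters. For an integer $b\ge1$, it has \emph{precision $b$} if every weight and bias is a multiple of $1/2$ of absolute value at most $2^b$. Each parameter then fits in $b+3$ bits. Precision $\infty$ permits all reals. Arithmetic is exact.

\subsection{Superposed inputs and outputs}

Feature vectors are the columns of two \emph{codes} $C\in\{0,1\}^{n_0\times m}$ and $C'\in\{0,1\}^{n_d\times m'}$. A network \emph{computes} $F$ if it maps $Cy$ to $C'F(y)$ for every $y\in\{0,1\}^m$ with at most $v$ ones. The codes are fixed for the whole class, since otherwise a permutation could be computed by renaming columns. We require $C'$ to be injective on the set of all outputs $F(y)$ that occur in the class. We define $N_b$ as the least $N$ such that, for some pair of codes, every instance is computed by a network of precision $b$ and size at most $N$.

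\section{Upper Bounds}\label{sec:upper}

We prove three upper bounds. The first two hold for both classes and every $v$.

\begin{theorem}\label{thm:const}
Every instance is computed by a network of precision $1$, size $O(\sqrt{m'\log m'})+\tO(s)$ and depth $\tO(s)$.
\end{theorem}

\begin{theorem}\label{thm:prec}
For $1\le b\le\infty$, we have $N_b=\tO(\sqrt{m'/b}+m'^{\,1/3}+s)$.
\end{theorem}

\begin{theorem}\label{thm:sparse}
Fix a constant $\alpha>0$ and let $k\le m'$. There are codes $C,C'$, injective on $k$-sparse Boolean vectors, with the following property. Every instance $F$ of 2-AND$_{m,m'}$ has a randomly constructed network of size and precision $\tO(\sqrt{m'}+k)$ that, for each $y$ such that $y$ and $F(y)$ are both $k$-sparse, maps $Cy$ to $C'F(y)$ with probability at least $1-m'^{\,-\alpha}$.
\end{theorem}

By averaging, for every distribution on such inputs, some single network errs with probability at most $m'^{\,-\alpha}$.

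\paragraph{Conventions.}
Logarithms are binary and $m'$ is large. Let $L$ be a sufficiently large constant multiple of $\lceil\log m'\rceil$. A \emph{name} is an $L$-bit string. Features, short tuples of features, and matrix indices are all written as names. A \emph{list} is an array with a fixed number of slots, each with a bit that says whether it is occupied. The letter $K$ denotes a capacity. It is always rounded up to a power of two that is at least $L$, and it is at most $\tO(m')$.

Since there are no skip connections, remembering a value costs neurons. Appendix~\ref{app:long} shows that $t$ bits can be carried past a subnetwork of depth $\delta$ with $t'$ output bits, using only
\begin{equation}\label{eq:carry}
O(\delta)+\tO(t+t')
\end{equation}
additional neurons. We use this whenever we apply subnetworks in sequence.

\subsection{Input encoding via sparse hashing}\label{sec:code}

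Let $D=L+2$ and $B=2^9K$. Choose independent uniformly random polynomials $P_1,\dots,P_D$ of degree less than $2K$ over the field with $2^L$ elements. Let $h_d(i)$ be the first $\log B$ bits of $P_d(i)$. A \emph{position} is an element of $[D]\times[B]$, and the name $i$ has the positions
\[
\Gamma(i)=\{(d,h_d(i)):d\in[D]\}.
\]
The code $C_K$ has $L+1$ rows for each position, so $O(KL^2)$ rows in all. In column $i$, the rows of each position in $\Gamma(i)$ contain a $1$ followed by the bits of $i$. All other entries are $0$. We write $\mathbf 1_S$ for the indicator vector of $S$, and $\Gamma(S)=\bigcup_{i\in S}\Gamma(i)$.

\begin{lemma}[Encoding]\label{lem:code}
With probability at least $2/3$, every set $S$ of at most $2K$ names satisfies $|\Gamma(S)|\ge\frac34D|S|$. In that case, networks of precision $1$, size $\tO(K)$ and depth $L^{O(1)}$ convert a list of any such $S$ into $C_K\mathbf 1_S$, and back. The decoder also returns a position $\pi(i)\in\Gamma(i)$ for each $i\in S$, and these positions are distinct.
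\end{lemma}

The proof is in Appendix~\ref{app:code}. For each capacity we fix polynomials with this property.

\subsection{A warm-up: reading many bits through one matrix}\label{sec:warm}

The next two lemmas do the arithmetic. They are proved in Appendices~\ref{app:route} and~\ref{app:long}. All bit lengths in them are at most $2^{O(L)}$.

\begin{lemma}[Bilinear form]\label{lem:form}
Fix an $n\times n$ integer matrix $W$ with entries in $[0,2^b]$, where $n\le2^L$, and positive integers $E_1,\dots,E_K$. Suppose $2^b(K\max_jE_j)^2<2^t$. There is a network of precision $b$, size $4n+\tO(K+t)$ and depth $\tO(K+t)$ that takes two lists $\mathcal R,\mathcal A$, each of at most $K$ pairs from $[n]\times[K]$ with repetitions allowed, and returns the bits of
\[
Y=\sum_{(r,j)\in\mathcal R}\ \sum_{(a,j')\in\mathcal A}E_jE_{j'}\,W(r,a).
\]
\end{lemma}

\begin{lemma}[Residues]\label{lem:res}
Fix moduli $Q_1,\dots,Q_k<2^{t'}$ and integers $c_1,\dots,c_k$. A network of precision $1$ and size $\tO(t+kt')$ maps the bits of a $t$-bit integer $Y$ to the bits of all the residues $c_gY\bmod Q_g$.
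\end{lemma}

Suppose $W$ is a $0/1$ matrix and we want the $K$ entries $W(r_j,a_j)$, whose addresses are given as input. Let $p_1,\dots,p_K$ be the first $K$ primes, let $Q$ be their product, and put $E_j=Q/p_j$. Apply Lemma~\ref{lem:form} to the lists $\{(r_j,j)\}$ and $\{(a_j,j)\}$, with $t=O(KL)$. The prime $p_j$ divides every multiplier except $E_j$, so
\begin{equation}\label{eq:crt}
Y=\sum_{i,i'}E_iE_{i'}W(r_i,a_{i'})\equiv E_j^2\,W(r_j,a_j)\pmod{p_j}.
\end{equation}
Since $E_j$ is invertible modulo $p_j$, Lemma~\ref{lem:res} recovers all $K$ entries. Thus \emph{any $K$ out of $n^2$ stored bits can be read with $4n+\tO(K)$ neurons}, at precision $1$ and depth $\tO(K)$.

\subsection{Neural Permutation and 2-AND in superposition}

\begin{lemma}[Dictionary]\label{lem:dict}
Fix a set of $O(m')$ names, called keys, each with an $L$-bit value. Consider the task of attaching to each name in a list of length $K$ its value, or a flag saying that it is not a key. This can be done
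\begin{enumerate}
\item[(a)] at precision $1$, with size $O(\sqrt{m'\log m'})+\tO(K)$ and depth $\tO(K)$;
\item[(b)] at any precision $b\le m'^{\,1/3}$, with size $\tO(\sqrt{m'/b}+b+K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the dictionary of Fredman, Koml\'os and Szemer\'edi \cite{fks}. It occupies $O(m')$ words of $O(L)$ bits, and answers a query with $O(1)$ word reads and $O(1)$ arithmetic operations on words. Write its memory as an $n\times n$ bit matrix with $n=O(\sqrt{m'L})$, and run the $K$ queries in lockstep. Each of the $O(1)$ rounds reads $O(KL)$ bits, which takes $4n+\tO(K)$ neurons by Section~\ref{sec:warm}. The arithmetic takes a Boolean circuit of size $L^{O(1)}$ per query. By \eqref{eq:carry}, the states of the queries are carried between rounds with $\tO(K)$ neurons. This proves (a). Part (b) uses two nested levels of residues and is proved in Appendix~\ref{app:precision}.
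\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:const} and~\ref{thm:prec}]
For 2-AND with $\binom v2>m'$, use identity codes and one neuron per AND. The size is $m+m'\le3s$. In all other cases take $K=O(s+L)$ with $K\ge\max\{v,s\}$, and use columns of $C_K$ for both codes. The network has four stages.
\begin{enumerate}
\item Decode the input into the list of active features (Lemma~\ref{lem:code}).
\item Form the queries. These are the active features for Neural Permutation, and all pairs of active features for 2-AND. There are at most $s$ of them.
\item Look them up in the dictionary that sends each feature, or each pair used by $F$, to the index of its output (Lemma~\ref{lem:dict}).
\item Encode the list of values found (Lemma~\ref{lem:code}).
\end{enumerate}
The values found are exactly the active outputs. Stages 1, 2 and 4 have size $\tO(s)$. Lemma~\ref{lem:dict}(a) now gives Theorem~\ref{thm:const}. Lemma~\ref{lem:dict}(b), at precision $\min\{b,\lfloor m'^{\,1/3}\rfloor\}$, gives Theorem~\ref{thm:prec}.
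\end{proof}

\subsection{High level outline of the algorithm for sparse outputs}

For Theorem~\ref{thm:sparse}, view the outputs as edges of a bipartite graph on two copies of the inputs, and let $K$ be about $\sqrt{m'}+k$.
\begin{itemize}
\item Color both sides at random so that there are $O(K)$ pairs of colors. Call each pair a \emph{channel} and give it a prime.
\item Use Lemma~\ref{lem:form} to add up the labels of the active edges in all channels at once. Hash collisions may contribute spurious terms.
\item Subtract the edges already known, and read off a new edge from each channel that has one term left.
\end{itemize}
The numbers of colors on the two sides must suit the degrees. If an edge has endpoints of low degree, its channel contains few edges, so spurious terms are unlikely. If its endpoints have high degree, there are few such vertices, and they can be hashed with no collisions. Appendix~\ref{app:sparse} shows that these two cases cover every edge, and that $O(\log K)$ rounds find all active edges.

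\section{Lower Bounds}

The following bounds hold for both classes, for every choice of codes, and at every depth. The proofs are in Appendix~\ref{app:lower}. Part (a) is the bound of \cite{as} with its dependence on $b$ made explicit.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] For finite $b$, $N_b=\Omega(\sqrt{m'\log m'/b})$.
\item[(b)] $N_\infty=\Omega((m'\log m')^{1/3})$.
\item[(c)] $N_\infty=\Omega(s/\log m')$.
\end{enumerate}
\end{theorem}

Since $N_b\ge N_\infty$, Theorem~\ref{thm:main} follows from Theorems~\ref{thm:const}, \ref{thm:prec} and~\ref{thm:lower}. The proof of (c) also shows that a code injective on $k$-sparse vectors has $\Omega(k/\log m')$ rows. Hence the size in Theorem~\ref{thm:sparse} is optimal up to logarithmic factors when $k\ge\sqrt{m'}$.

\section{Limitations}

Our depth grows with sparsity and precision, and is polylogarithmic even when both are constant. We make no claim about constant depth. Some activations carry a number of significant bits at least linear in $s$, so the networks do not tolerate noise, and we do not suggest that training finds them. Inputs and outputs are linear superpositions, but the feature vectors are designed, and the inner layers work with lists and long integers. The hash functions are chosen at random, and we have no efficient way to certify them.

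For 2-AND, Theorem~\ref{thm:main} is tight when only the input sparsity is restricted, as in \cite{as}. If outputs are promised to be sparse too, we do not know whether the size in Theorem~\ref{thm:sparse} is attainable without errors, or with constant-bit weights.

\begin{thebibliography}{99}\small
\bibitem{as} M. Adler and N. Shavit. On the complexity of neural computation in superposition. arXiv:2409.15318, 2024.
\bibitem{bhlm} P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR} 20, 2019.
\bibitem{bmm} P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation} 10, 1998.
\bibitem{batcher} K. Batcher. Sorting networks and their applications. \emph{AFIPS Spring Joint Computer Conference}, 1968.
\bibitem{borobia} H. Borobia, E. Segu\'i-Mas and G. Tormo-Carb\'o. Near-floor geometry is generic: leverage dispersion in trained overcomplete codes. arXiv:2605.01192, 2026.
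\bibitem{ck} D. Cantor and E. Kaltofen. On fast multiplication of polynomials over arbitrary algebras. \emph{Acta Informatica} 28, 1991.
\bibitem{toy} N. Elhage et al. Toy models of superposition. \emph{Transformer Circuits Thread}, 2022.
\bibitem{fan} F.-L. Fan, Z.-Y. Li, C.-Y. Wang and J.-J. Wang. On explicit super-expressive approximation for neural networks. arXiv:2607.06781, 2026.
\bibitem{fks} M. Fredman, J. Koml\'os and E. Szemer\'edi. Storing a sparse table with $O(1)$ worst case access time. \emph{JACM} 31, 1984.
\bibitem{gkp} N. Garg, J. Kleinberg and K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.
\bibitem{mca} J. von zur Gathen and J. Gerhard. \emph{Modern Computer Algebra}. Cambridge University Press, third edition, 2013.
\bibitem{gj} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.
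\bibitem{iblt} M. Goodrich and M. Mitzenmacher. Invertible Bloom lookup tables. \emph{Allerton Conference}, 2011.
\bibitem{hanni} K. H\"anni, J. Mendel, D. Vaintrob and L. Chan. Mathematical models of computation in superposition. arXiv:2408.05451, 2024.
\bibitem{hr} J. Holmgren and R. Rothblum. Linear-size Boolean circuits for multiselection. \emph{CCC}, 2024.
\bibitem{ikos} Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai. Batch codes and their applications. \emph{STOC}, 2004.
\bibitem{lupanov} O. Lupanov. On the synthesis of threshold circuits. \emph{Problemy Kibernetiki} 26, 1973.
\bibitem{pagh} R. Pagh. Compressed matrix multiplication. \emph{ACM Transactions on Computation Theory} 5, 2013.
\bibitem{survey} D. Shi, X. Li, A. Han and J. M. Hern\'andez-Lobato. Feature superposition in neural networks: from theory to practice. arXiv:2609.06862, 2026.
\bibitem{ss} M. Sipser and D. Spielman. Expander codes. \emph{IEEE Transactions on Information Theory} 42, 1996.
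\bibitem{sv} N. Smart and F. Vercauteren. Fully homomorphic SIMD operations. \emph{Designs, Codes and Cryptography} 71, 2014.
\bibitem{telgarsky} M. Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.
\bibitem{uhlig} D. Uhlig. On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements. \emph{Mathematical Notes} 15, 1974.
\bibitem{vmh} D. Vaintrob, J. Mendel and K. H\"anni. Toward a mathematical framework for computation in superposition. \emph{AI Alignment Forum}, 2024.
\bibitem{vardi} G. Vardi, G. Yehudai and O. Shamir. On the optimal memorization power of ReLU neural networks. \emph{ICLR}, 2022.
\end{thebibliography}

\appendix

\section{Full Proofs of Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix the codes, and suppose size $N$ suffices for all instances. We choose $m'$ test inputs. For Neural Permutation these are the unit vectors. For 2-AND, fix $m'$ pairs, take their indicator vectors, and consider the instances that list these pairs in some order. In both cases there are $m'!$ instances that send the test inputs to the $m'$ unit vectors, one for each bijection. The columns of $C'$ are distinct, so the corresponding networks have $m'!$ different behaviors on the encoded test inputs. There are at most $2^N$ sequences of layer widths.

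(a) Each sequence of widths allows at most $2^{(b+3)N^2}$ networks. Hence $N+(b+3)N^2\ge\log(m'!)$.

(b) We use Warren's theorem in the form given in \cite{gj}: $J\ge p$ real polynomials of degree at most $\delta$ in $p$ variables have at most $(8e\delta J/p)^p$ sign vectors in $\{-,0,+\}^J$. Fix the widths. For each test input, each neuron, and each way of declaring the neurons on or off, the resulting preactivation is a polynomial of degree at most $N$ in the parameters. After padding, we have $J=m'N2^N$ polynomials in $p=N^2$ variables. By induction over the layers, their signs determine which neurons are positive on each test input. The correct outputs are columns of $C'$, which are $0/1$ vectors, so the signs determine them. Therefore
\[
\log(m'!)\le N+N^2\log(8e\,m'2^N)=O(N^3+N^2\log m').
\]
Either $N=\Omega((m'\log m')^{1/3})$ or $N=\Omega(\sqrt{m'})$, and the second implies the first.

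(c) For Neural Permutation let $s'=\min\{v,\lfloor m'/2\rfloor\}$. For 2-AND let $s'=\binom{v'}2$, where $v'\le v$ is largest subject to $\binom{v'}2\le m'/2$. In both cases $s'=\Omega(s)$. Every set of $s'$ outputs is the active set for some instance and input. For 2-AND, take an instance that contains all pairs among $v'$ inputs and reorder its outputs. So $C'$ maps $\binom{m'}{s'}\ge2^{s'}$ vectors injectively into $\{0,\dots,s'\}^{n_d}$. This gives $N\ge n_d\ge s'/\log(s'+1)$.
\end{proof}

\section{Further details and correctness of the construction}

\subsection{Sorting and keyed sums}

Call a network \emph{thin} if it has precision $1$, size $\tO(K)$ and depth $L^{O(1)}$. Call a real number \emph{moderate} if its absolute value is below a known bound $2^{L^{O(1)}}$. It may have any number of digits after the binary point. A signed number $z$ is held as the pair $\relu(z),\relu(-z)$. Copying a value costs $O(1)$ neurons per layer. Hence a composition of $L^{O(1)}$ thin networks is thin, even with $\tO(K)$ other values carried alongside.

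On bits, NOT is $\relu(1-x)$ and AND is $\relu(x+x'-1)$. So every Boolean circuit of size $\tO(K)$ and depth $L^{O(1)}$ has a thin network. In particular, we may apply a circuit of size $L^{O(1)}$ to each of $\tO(K)$ records. Writing $[\cdot]$ for the truth value of a statement, we also have
\begin{align}
[z\ge z']&=\relu(z-z'+1)-\relu(z-z') &&\text{for integers }z,z',\label{eq:cmp}\\
cz&=\relu\bigl(z-2^k(1-c)\bigr) &&\text{for }c\in\{0,1\},\ 0\le z\le2^k.\label{eq:gate}
\end{align}
The term $2^k(1-c)$ takes $k$ doublings, so a moderate number can be multiplied by a bit with $L^{O(1)}$ neurons.

\begin{lemma}\label{lem:sum}
Consider $\tO(K)$ records, each with an $O(L)$-bit key and $L^{O(1)}$ moderate values. Thin networks can (i) sort the records, and (ii) given $\tO(K)$ query keys, return for each query the sum of the values of the records with that key.
\end{lemma}

\begin{proof}
Batcher's network \cite{batcher} sorts $k$ records in $O(\log^2k)$ rounds of disjoint comparators. A comparator compares keys with a Boolean circuit and exchanges the records using \eqref{eq:gate}. This gives (i).

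For (ii), replace the key $\kappa$ of each record by $(\kappa,1)$. For each query $\kappa$, add two markers with value zero and keys $(\kappa,0)$ and $(\kappa,2)$. Sort, compute all prefix sums in one layer, and sort back by original slot number. The answer to a query is the difference of the prefix sums at its two markers.
\end{proof}

We call (ii) a \emph{keyed sum}. Keyed sums can move values to, or fetch them from, slots whose addresses depend on the input. Sorting also lets us remove duplicates and empty slots from a list.

\subsection{Long numbers}\label{app:long}

\begin{lemma}\label{lem:long}
For $t\ge2$, each of the following takes precision $1$, size $O(t\log t)$ and depth $O(t)$:
\begin{enumerate}
\item[(i)] \emph{packing} nonnegative reals $z_0,\dots,z_{t-1}$ into $\sum_l2^lz_l$;
\item[(ii)] producing the constants $2^{-1},\dots,2^{-t}$ in one layer;
\item[(iii)] \emph{unpacking} an integer $0\le Y<2^t$ into its bits.
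\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $t$ is a power of two. Each construction has one stage for each power of two $\tau<t$. That stage has width $O(t/\tau)$ and depth $O(\tau)$, which gives the stated bounds.

(i) For increasing $\tau$, replace each consecutive pair $z,z'$ by $z+2^\tau z'$, using $\tau$ doublings.

(ii) Start from $1/2$. For decreasing $\tau$, replace each number $z$ by the pair $z,2^{-\tau}z$, using $\tau$ halvings.

(iii) For decreasing $\tau$, split each $2\tau$-bit integer $X$ into its two halves, as follows. Set $Z=X$ and $c=0$, and compute $h=2^{2\tau-1}$ by doubling. Then repeat $2\tau$ times, in this order,
\[
c\leftarrow c\oplus[Z\ge h],\qquad Z\leftarrow\min\{Z,\,2h-1-Z\},\qquad h\leftarrow h/2.
\]
A step has constant size, by \eqref{eq:cmp} and $\min\{z,z'\}=z-\relu(z-z')$. Before each step, $Z$ consists of the unread bits of $X$, complemented if $c=1$. Indeed, the step removes the top bit of $Z$, and complements the rest exactly when it flips $c$. It follows that the new $c$ is the next bit of $X$. Collect the first $\tau$ bits in one register and the last $\tau$ in another, by the update $w\leftarrow2w+c$.
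\end{proof}

\paragraph{Carrying bits.}
By packing, waiting and unpacking, $t$ bits can cross exactly $\delta$ layers with $O(\delta+t\log t)$ neurons, for any $\delta\ge c_0t$. Here $c_0$ is an absolute constant. We call this a \emph{delay line}. To obtain \eqref{eq:carry}, follow the subnetwork by a delay line of length $c_0(t+t')$ for its $t'$ output bits. Send the other $t$ bits through a parallel delay line of length $\delta+c_0(t+t')$.

\begin{proof}[Proof of Lemma~\ref{lem:res}]
Let $Y_l$ be the bits of $Y$, and put $\rho_{gl}=c_g2^l\bmod Q_g$. The integer $R_g=\sum_l\rho_{gl}Y_l$ is congruent to $c_gY$ modulo $Q_g$ and is less than $tQ_g$. One layer with $0/1$ weights computes the $kt'$ sums $\sum_l\mathrm{bit}_i(\rho_{gl})Y_l$. Packing over $i$ gives the numbers $R_g$.

For $i=\lceil\log t\rceil-1,\dots,0$, subtract $2^iQ_g\,[R_g\ge2^iQ_g]$ from $R_g$. Both the constant $2^iQ_g$ and its product with a bit are formed by doubling and adding, in $O(t'+\log t)$ layers of constant width. The comparison is \eqref{eq:cmp}. After step $i$ we have $R_g<2^iQ_g$, so the final value is the residue, which we unpack. The $k$ branches have the same shape and run in parallel.
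\end{proof}

\subsection{Encoding and decoding}\label{app:code}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
\emph{Expansion.} Fix a set $S$ of $k\le2K$ names. The $Dk$ values $h_d(i)$, $i\in S$, are independent and uniform. Reveal them one at a time. Each repeats an earlier position with conditional probability at most $2K/B=2^{-8}$. So more than $Dk/4$ repeats occur with probability at most $2^{Dk}2^{-8Dk/4}=2^{-Dk}$. Summing over $S$ gives a failure probability of at most $\sum_{k\ge1}2^{Lk-Dk}=1/3$.

\emph{Encoding.} A polynomial of degree less than $k$ over any field can be evaluated at $k$ points by a division-free arithmetic circuit of size $k\log^{O(1)}k$ and depth $\log^{O(1)}k$. This is the remainder tree of \cite[Sections 9.1 and 10.1]{mca}, with the polynomial multiplication of \cite{ck}. Each field operation is a Boolean circuit of size $L^{O(1)}$. Hence a thin network computes $\Gamma(i)$ for all names in a list of length $\tO(K)$. Then $C_K\mathbf 1_S$ is a keyed sum, with positions as keys.

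\emph{Decoding.} Call a position \emph{private} in $S$ if it belongs to exactly one member of $S$. There are at least $2|\Gamma(S)|-D|S|\ge D|S|/2$ private positions. So at least half of the members of $S$ have one. A position is private exactly when its first coordinate in $C_K\mathbf 1_S$ equals $1$, and its other coordinates then spell the name.

In one round, we read the names at all private positions, keep one position $\pi(i)$ for each such name by sorting, and subtract the encoding of these names. This at least halves the remaining set. After $\rho=\log(2K)+1$ rounds it is empty. Each round is thin. By construction,
\begin{equation}\label{eq:order}
\pi(i)\in\Gamma(i')\ \text{ for some } i'\in S\setminus\{i\}\quad\Longrightarrow\quad i'\text{ is removed in an earlier round than }i.
\end{equation}
In particular, the positions $\pi(i)$ are distinct.
\end{proof}

\begin{lemma}\label{lem:solve}
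For $S$ and $\pi$ as above, let $G_S$ be the $S\times S$ matrix with entries $G_S(i,i')=[\pi(i)\in\Gamma(i')]$. It is invertible. Given $S$, $\pi$ and a vector $g$ with entries in $[0,2K]$, a thin network computes $G_S^{-1}g$ or $(G_S^\top)^{-1}g$. The entries of either solution are at most $(2K)^{\rho+1}$ in absolute value.
\end{lemma}

\begin{proof}
Write $G_S=I+H$. By \eqref{eq:order}, $H^\rho=0$. Starting from $z=0$, the iteration $z\leftarrow g-Hz$ therefore reaches $\sum_{j<\rho}(-H)^jg=G_S^{-1}g$ after $\rho$ steps. The same holds for the transpose. Since $H$ is a $0/1$ matrix of order at most $2K$, all iterates obey the stated bound, which is $2^{O(L^2)}$. So they are moderate.

To multiply by $G_S$, take a keyed sum with records $(\pi,z_{i'})$ for all $i'\in S$ and $\pi\in\Gamma(i')$, and with queries $\pi(i)$. To multiply by $G_S^\top$, use the records $(\pi(i'),z_{i'})$, query all positions of $\Gamma(i)$, and add the $D$ answers.
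\end{proof}

\subsection{Routing through the matrix}\label{app:route}

Sorting all $n$ rows and columns of $W$ would cost $nL^{O(1)}$ neurons. The next lemma avoids this, and is what makes the leading term of Theorem~\ref{thm:const} optimal.

\begin{lemma}\label{lem:route}
Let $W$ be as in Lemma~\ref{lem:form}. Let $x\ge0$ have $\|x\|_1\le2^{-b}$, and be given as a list of its values on a set $A\subseteq[n]$ outside which it vanishes. Let $R\subseteq[n]$ be given as a list, and suppose $|A|,|R|\le K$. A network of precision $b$, size $4n+\tO(K)$ and depth $L^{O(1)}$ returns $(Wx)_r$ for all $r\in R$.
\end{lemma}

\begin{proof}
We use four layers with $n$ additional neurons each. Everything else is thin.

\emph{Closures.} Let $\bar A=\{a\in[n]:\Gamma(a)\subseteq\Gamma(A)\}$, which contains $A$. We have $|\bar A|<2K$, because any $2K$ names cover at least $\frac32DK>|\Gamma(A)|$ positions. Compute $u_\pi=[\pi\notin\Gamma(A)]$ for every position, by a keyed sum and \eqref{eq:cmp}. The $n$ neurons $\relu(1-\sum_{\pi\in\Gamma(a)}u_\pi)$ form the vector $\mathbf 1_{\bar A}$. The next layer computes $C_K\mathbf 1_{\bar A}$. Decoding it gives a list of $\bar A$, with positions $\pi(a)$. With $n$ more neurons we obtain in the same way $u'_\pi=[\pi\notin\Gamma(R)]$ and a list of $\bar R$, with positions $\pi'(r)$.

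\emph{Expanding $x$.} Solve $G_{\bar A}^\top z=x|_{\bar A}$ by Lemma~\ref{lem:solve}. Let $Z=(2K)^{\rho+2}$, which is moderate and at least $\|z\|_1$. Define
\[
\zeta_\pi=\sum_{a\in\bar A:\ \pi(a)=\pi}z_a\ -\ Zu_\pi .
\]
If $a\in\bar A$, then $u_\pi=0$ on $\Gamma(a)$, so $\sum_{\pi\in\Gamma(a)}\zeta_\pi=(G_{\bar A}^\top z)_a=x_a$. If $a\notin\bar A$, then $u_\pi=1$ for some $\pi\in\Gamma(a)$, so this sum is at most $\|z\|_1-Z\le0$. Hence the $n$ neurons $\relu(\sum_{\pi\in\Gamma(a)}\zeta_\pi)$ hold exactly $x$.

\emph{Multiplying.} The next layer has the $n$ neurons
\[
w_r=\relu\Bigl((Wx)_r-\sum_{\pi\in\Gamma(r)}u'_\pi\Bigr).
\]
This is the only layer that needs precision $b$. Since $0\le(Wx)_r\le1$, we have $w_r=(Wx)_r$ on $\bar R$ and $w_r=0$ elsewhere.

\emph{Collecting.} The next layer computes $g_\pi=\sum_{r:\,\pi\in\Gamma(r)}w_r$ for every position. For $r\in\bar R$, the value $g_{\pi'(r)}$ is entry $r$ of $G_{\bar R}\,w|_{\bar R}$. We fetch these values by a keyed sum, recover $w|_{\bar R}$ by Lemma~\ref{lem:solve}, and fetch the entries in $R$.
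\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:form}]
Send the two lists, which have $O(KL)$ bits, through a delay line of length $O(KL+t)$. Meanwhile, produce $2^{-1},\dots,2^{-t}$ by Lemma~\ref{lem:long}. From these, one layer with $0/1$ weights forms all the numbers $2^{-t}E_j$. This branch has no input, so it can be timed to end together with the delay line.

Keyed sums now give a list of the nonzero entries of the vector
\[
x_a=\sum_{j':\,(a,j')\in\mathcal A}2^{-t}E_{j'} .
\]
The hypothesis on $t$ gives $\|x\|_1\le2^{-b}$. Apply Lemma~\ref{lem:route} with the rows that occur in $\mathcal R$. Further keyed sums give $\eta_j=\sum_{r:\,(r,j)\in\mathcal R}(Wx)_r$ for each $j\in[K]$. All these sums count multiplicities. Then
\[
Y=2^t\sum_jE_j\eta_j=2^t\sum_{l<t}2^l\Bigl(\sum_j\mathrm{bit}_l(E_j)\,\eta_j\Bigr).
\]
One layer with $0/1$ weights computes the $t$ inner sums. We pack them and double the result $t$ times. This gives $Y$, an integer below $2^t$, which we unpack.
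\end{proof}

\section{Generalizing the constructions}

\subsection{Larger weights}\label{app:precision}

We now store nearly $b$ bits in each weight. Reading whole weights would cost $Kb$ neurons. We avoid this by grouping the queries so that those in one group need different parts of their weights.

\begin{proof}[Proof of Lemma~\ref{lem:dict}(b)]
Increase $K$ so that $K\ge b$. Let $\ell$ be the largest power of two such that the product $q=q_1\cdots q_\ell$ of the first $\ell$ primes is at most $2^b$. Then $1\le\ell\le b$. Also $b/\ell=O(L)$, since the first $2\ell$ primes have $O(L)$ bits each and their product exceeds $2^b$. Let $M=O(m')$ be the number of keys, and let $n$ be the least power of two with $\ell n^2\ge M$. Then $n=\tO(\sqrt{m'/b})$.

\emph{Storage.} Take random polynomials $P_d$ as in Section~\ref{sec:code}. Read the first $\log\ell+2\log n$ bits of $P_d(i)$ as a cell $(\lambda,r,a)\in[\ell]\times[n]\times[n]$ of table $d$. Store every key, with its value, in its cell in each of the $D$ tables. The values of $P_d$ are $L$-wise independent, so a given cell receives $L$ or more keys with probability at most $\binom ML M^{-L}\le1/L!$. There are at most $D2^L=o(L!)$ cells. We can therefore fix polynomials that satisfy Lemma~\ref{lem:code} and leave fewer than $L$ keys in every cell. A cell is then a string of $O(L^2)$ bits.

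\emph{Scheduling.} Remove duplicate queries, then encode and decode the list. This gives each query $i$ its own position $\pi(i)=(d,h_d(i))$. We answer that query from table $d$. Write $h_d(i)=(\lambda,g)$, where $\lambda$ is its first $\log\ell$ bits and $g\in[B/\ell]$. This $\lambda$ is also the first coordinate of the query's cell. For each $d$, at most one query has a given pair $(\lambda,g)$. Denote its cell by $(\lambda,r_{\lambda g},a_{\lambda g})$.

\emph{Reading.} Fix $d$ and one of the $O(L^2)$ bit offsets, and let $T(\lambda,r,a)$ be that bit of the cell. By the Chinese remainder theorem, choose $W(r,a)\in[0,q)$ with $W(r,a)\equiv T(\lambda,r,a)\pmod{q_\lambda}$ for all $\lambda$. Let $Q_g$ be the least power of the $g$th prime that exceeds $\ell^2q^3$, and let $Q=\prod_gQ_g$. Then $\log Q_g=O(b+L)$, and
\[
\log Q=(B/\ell)\cdot O(b+L)=O(KL).
\]
Apply Lemma~\ref{lem:form} with capacity $B$, multipliers $E_{\lambda g}=(q/q_\lambda)(Q/Q_g)$ and $t=O(KL)$. Each query contributes its row and its column, both paired with the index $(\lambda,g)$. As in \eqref{eq:crt},
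\[
Y\equiv(Q/Q_g)^2\,Y_g\pmod{Q_g},\qquad\text{where}\quad
Y_g=\sum_{\lambda,\lambda'}\frac q{q_\lambda}\,\frac q{q_{\lambda'}}\,W(r_{\lambda g},a_{\lambda'g}).
\]
The sum is over the queries present in group $g$. Since $0\le Y_g\le\ell^2q^3<Q_g$, Lemma~\ref{lem:res} recovers all the $Y_g$ exactly, with $\tO(K)$ neurons. For each query present,
\[
Y_g\equiv(q/q_\lambda)^2\,T(\lambda,r_{\lambda g},a_{\lambda g})\pmod{q_\lambda}.
\]
Applying Lemma~\ref{lem:res} to all the $Y_g$ in parallel yields the requested bits, with $(B/\ell)\cdot\tO(b+\ell)=\tO(K)$ neurons.

Do this in sequence for the $O(L^3)$ choices of table and offset, using \eqref{eq:carry}. Each query then compares itself with the keys in its cell, and a keyed sum returns the answers to the original list. The total size is $\tO(n+K)$.
\end{proof}

\subsection{Sparse outputs}\label{app:sparse}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
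Let $K$ be the least power of two that is at least $\max\{k,\sqrt{m'}\}$, and use columns of $C_K$ for both codes. By Lemma~\ref{lem:code}, it suffices to turn the list of active inputs into the list of active outputs.

Form a bipartite graph on two copies of the inputs, with an edge from left $i$ to right $j$ for each output $y_i\wedge y_j$ with $i<j$. An edge is \emph{active} if both its endpoints are. Its $L$-bit \emph{label} consists of $i$, $j$ and the index of the output. For powers of two $\Delta_1,\Delta_2$, the \emph{piece} $(\Delta_1,\Delta_2)$ is the subgraph induced by the left vertices with degree in $(\Delta_1/2,\Delta_1]$ and the right vertices with degree in $(\Delta_2/2,\Delta_2]$. Let $n=cK$ for a large constant $c$.

\paragraph{One trial.}
A trial is specified by a piece and by powers of two $\tau_1,\tau_2$ with $\tau_1\tau_2=8K$. Color the left vertices of the piece independently and uniformly with $8\tau_1$ colors, and the right vertices with $8\tau_2$ colors. Then give each vertex an \emph{address} in $[n]$. In a color class of size at most $n$, the addresses are chosen to be distinct. In a larger class, they are independent and uniform. All these choices are made when the network is built.

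A channel is a pair $(\chi,\chi')$ of a left and a right color, so there are $512K$ channels. For an edge $e=(i,j)$ of the piece, a \emph{witness} is a pair $(i',j')$ of active vertices of the piece such that $i'$ has the color and address of $i$, and $j'$ has those of $j$. A witness is \emph{spurious} if $(i',j')\ne(i,j)$. Let $\mu_e$ be the number of witnesses for $e$. For every channel, the trial computes the vector
\[
\sigma_{\chi\chi'}=\sum_{e\text{ in channel }(\chi,\chi')}\mu_e\cdot(1,\mathrm{label}(e))\in\mathbb Z^{L+1}.
\]

To do so, it first fetches the colors and addresses of the active vertices by Lemma~\ref{lem:dict}(a). Give the channels distinct $O(L)$-bit primes $p_{\chi\chi'}>m'K^2$, with product $Q$. These primes exceed every entry of $\sigma_{\chi\chi'}$. Fix one of the $L+1$ coordinates. Let $T_{\chi\chi'}(r,a)$ be the sum of that coordinate of $(1,\mathrm{label}(e))$ over the edges in the channel whose endpoints have addresses $r$ and $a$. Choose $W(r,a)\in[0,Q)$ congruent to $T_{\chi\chi'}(r,a)$ modulo each $p_{\chi\chi'}$, and put
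\[
E_\chi=Q\Big/\prod_{\chi'}p_{\chi\chi'},\qquad E'_{\chi'}=Q\Big/\prod_{\chi}p_{\chi\chi'}.
\]
Apply Lemma~\ref{lem:form}, with the address and color of each active left vertex in $\mathcal R$, and those of each active right vertex in $\mathcal A$. The capacity is $O(K)$, and both $b$ and $t$ are $O(KL)$. Modulo $p_{\chi\chi'}$, the only nonzero multipliers are $E_\chi$ and $E'_{\chi'}$. So $Y$ is congruent to $E_\chi E'_{\chi'}$ times the chosen coordinate of $\sigma_{\chi\chi'}$. Lemma~\ref{lem:res} recovers this coordinate for all channels.

The trial is also given a list of active edges that are already \emph{known}. For each known edge in the piece, it subtracts $(1,\mathrm{label}(e))$ from that edge's channel. From each channel whose first coordinate is now $1$, it reads a label, and it reports the edge if both endpoints are active. These steps are keyed sums and operations on single records. Thus a trial has size and precision $\tO(K)$, and it reports only active edges.

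\paragraph{Which edges a trial finds.}
Let $\deg^*$ denote degree in the graph of unknown active edges, which has at most $K$ edges. Call such an edge $(i,j)$ \emph{good} if $\deg^*(i)\deg^*(j)\le2K$. For a left vertex $i$ with $\deg^*(i)>0$, fewer than $\deg^*(i)/2$ right vertices have $\deg^*(j)>2K/\deg^*(i)$. Summing over $i$ shows that at least half of the unknown active edges are good.

Fix a good edge $e_0=(i_0,j_0)$, and let $(\Delta_1,\Delta_2)$ be its piece. We claim that for some $(\tau_1,\tau_2)$, a trial reports $e_0$ with probability at least $1/2$. We choose $\tau_1\tau_2=8K$ with $\tau_2\ge\deg^*(i_0)$ and $\tau_1\ge\deg^*(j_0)$, as follows.
\begin{itemize}
\item \emph{Low degrees: $\Delta_1\Delta_2\le8K$.} Take any such pair with $\tau_2\ge\Delta_1$ and $\tau_1\ge\Delta_2$.
\item \emph{High degrees: $\Delta_1\Delta_2>8K$.} Round $\deg^*(i_0)$ and $\deg^*(j_0)$ up to powers of two $\tau_2\le\Delta_1$ and $\tau_1\le\Delta_2$. Their product is at most $8K$ because $e_0$ is good. Double one at a time, keeping $\tau_2\le\Delta_1$ and $\tau_1\le\Delta_2$, until the product is $8K$.
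\end{itemize}
The trial reports $e_0$ unless its channel contains another unknown active edge, or an edge with a spurious witness. The first event has probability at most
\[
\frac{\deg^*(i_0)}{8\tau_2}+\frac{\deg^*(j_0)}{8\tau_1}+\frac{K}{512K}<0.26.
\]
For the second event, let $U$ and $V$ be the color classes of $i_0$ and $j_0$. They are independent.

In the high-degree case, the piece has at most $2m'/\Delta_1\le2K^2/\tau_2$ left vertices. So $\mathbb E|U|\le1+2K^2/(8\tau_1\tau_2)\le2K$, and likewise $\mathbb E|V|\le2K$. Except with probability $4K/n$, both classes have size at most $n$. Their addresses are then distinct, and no spurious witness exists.

In the low-degree case, let $a_1,a_2$ count the active vertices in $U$ and $V$. Let $f$ count the edges between $U$ and $V$. Let $f_1$ count those among them with an active left endpoint, and $f_2$ those with an active right endpoint. Then
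\begin{align*}
\mathbb E\,a_1&\le1+\frac K{8\tau_1}\le2\tau_2,\\
\mathbb E\,f_1&\le\Bigl(1+\frac{\Delta_2}{8\tau_1}\Bigr)+\frac{\Delta_1}{8\tau_2}\,\mathbb E\,a_1\le2\tau_2,\\
\mathbb E\,f&\le1+\frac{\Delta_1}{8\tau_2}+\frac{\Delta_2}{8\tau_1}+\frac{m'}{512K}\le2K.
\end{align*}
In the second line, the first term accounts for the edges at $j_0$ and the second term for all others. By symmetry, $\mathbb E\,a_2$ and $\mathbb E\,f_2$ are at most $2\tau_1$. By Markov's inequality, with probability at least $0.9$ all five counts are at most $50$ times these bounds. Condition on such a coloring. Two distinct vertices in a class share an address with probability at most $1/n$, and the addresses on the two sides are independent. A spurious witness differs from its edge on the right only, on the left only, or on both sides. So the expected number of spurious witnesses in the channel is at most
\[
\frac{f_1a_2}{n}+\frac{f_2a_1}{n}+\frac{f\,a_1a_2}{n^2}=O\Bigl(\frac Kn+\frac{K^2}{n^2}\Bigr).
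\]
For large $c$, the second event therefore has probability at most $0.2$ in both cases. This proves the claim.

\paragraph{Rounds.}
The network runs $\log K+1$ rounds. In each round it runs $O(L)$ independent trials for each of the $O(L^3)$ choices of a piece and a pair $(\tau_1,\tau_2)$. All these trials use the list of edges known at the start of the round. At the end of the round, the reported edges are added to the list and duplicates are removed. The list contains only active edges, so $K$ slots suffice.

Condition on the earlier rounds. By the claim and a union bound, a round finds all good edges except with probability $K2^{-\Omega(L)}$, where the constant in the exponent can be made as large as we like. If it does, the number of unknown active edges is at least halved. So with probability at least $1-m'^{\,-\alpha}$, none remain after the last round. There are $O(L^5)$ trials in all. By \eqref{eq:carry}, running them in sequence takes $\tO(K)$ neurons.
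\end{proof}

\subsection{Other gates and multiple layers}

Adler and Shavit define the \emph{influence} of an input as the number of outputs that depend on it. When influence is small, the dictionary handles arbitrary gates of bounded fan-in without errors.

\begin{corollary}
Suppose each of $m'$ outputs depends on $O(1)$ inputs and vanishes when they are all zero. Suppose every input has influence at most $\Delta$, where $v\Delta\le m'$. Then the outputs are computed on all $v$-sparse inputs by a network of precision $1$ and size $O(\sqrt{m'\log m'})+\tO(v\Delta)$.
\end{corollary}

\begin{proof}
Under the key $(i,j)$, store the index, the inputs and the truth table of the $j$th output that depends on input $i$. There are $O(m')$ keys. Decode the input, and look up the at most $v\Delta$ pairs $(i,j)$ with $i$ active and $j\le\Delta$, by Lemma~\ref{lem:dict}(a). Every active output is among those retrieved. A keyed sum tells which of their inputs are active. Evaluate the gates, remove duplicates, and encode the active outputs.
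\end{proof}

Finally, the constructions based on $C_K$ can use the same code on both sides, and their outputs contain no noise. Networks for successive logical layers can therefore be concatenated, with one capacity large enough for all of them. Their sizes add. In the case of Theorem~\ref{thm:sparse}, so do their failure probabilities.

\end{document}
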